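# How Many Color Classes Must Change in Approximate Multigraph Edge Coloring

Claude

*Autonomous unpublished manuscript*

## Abstract

The approximation scheme of Sanders and Steurer for multigraph edge coloring makes room for uncolored edges by changing a few color classes. We determine how many classes any such method must change per edge. Let $0<\epsilon\le1$. With $\lceil(1+\epsilon)\chi'\rceil$ colors, completing a partial coloring with $k$ uncolored edges can require changing $(\sqrt{2/\epsilon}-4)k$ classes, and $(\sqrt{2/\epsilon}+5)k+O(\epsilon^{-5/2}\log n)$ classes always suffice on $n$ nodes. With $\max\{\lceil(1+\epsilon)\Delta\rceil,\chi'\}$ colors, the corresponding rate is $1/(2\epsilon)+O(1)$. For small $\epsilon$, a single edge can exceed the first rate and cost $\Omega(\epsilon^{-1/2}\log(1/\epsilon))$ classes. The order $\epsilon^{-1/2}$ remains necessary, per update, for dynamic algorithms that choose all their colorings themselves.

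## 1 Introduction

An edge coloring of a multigraph $G=(V,E)$ partitions $E$ into matchings, the *color classes*. The least possible number of classes is the chromatic index $\chi'$. It satisfies

$$\chi'\ge\Delta:=\max_{v\in V}\deg(v),\tag{1.1}$$

$$\chi'\ge\Gamma:=\max_{|S|\ge3\text{ odd}}\frac{|E(S)|}{(|S|-1)/2},\tag{1.2}$$

where $E(S)$ is the set of edges with both ends in $S\subseteq V$.

Sanders and Steurer [10] gave algorithms that use at most $\max\{(1+\epsilon)\Delta+1/\epsilon,\ \chi'+3/\epsilon\}$ and $\chi'+\sqrt{4.5\chi'}$ colors. The number of colors has since been settled. Chen, Jing and Zang [2] proved the Goldberg–Seymour conjecture: every loopless multigraph satisfies

$$\chi'\le\max\{\Delta+1,\lceil\Gamma\rceil\}.\tag{1.3}$$

Jing [5] gives a polynomial time algorithm for this bound, and computing $\chi'$ exactly is NP-hard [4].

The scheme of [10] also economizes on a second resource. Its *orbits* are kept to $O(1/\epsilon)$ nodes, with at most two marked colors per node, so a step disturbs few classes however large $\Delta$ is. If the classes are the rounds of a communication schedule, this is the number of rounds that must be replanned. We ask how far this number can be reduced. Each basic operation of [10] (color, uncolor, shift) changes at most two classes, so our lower bounds also bound the number of operations.

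**Given partial colorings (Section 2).** With $(1+\epsilon)\chi'$ colors, the worst-case number of changed classes per uncolored edge is $\sqrt{2/\epsilon}+O(1)$. With $\max\{(1+\epsilon)\Delta,\chi'\}$ colors it is $1/(2\epsilon)+O(1)$, and a fixed number of extra colors does not help. Both upper bounds carry an overhead of $\mathrm{poly}(1/\epsilon)\log n$ classes, paid once for all uncolored edges. Thus the order $1/\epsilon$ in [10] is optimal for the kind of palette its first algorithm uses, while a multiplicative surplus over $\chi'$ reduces it quadratically.

**A single edge (Section 3).** With $(1+\epsilon)\chi'$ colors and small $\epsilon$, one edge can cost $\Omega(\epsilon^{-1/2}\log(1/\epsilon))$ classes. Hence some overhead is unavoidable. No argument based on (1.1) and (1.2) can give a larger bound.

**Colorings chosen by the algorithm (Section 4).** Maintaining a coloring with $(1+\epsilon)\chi$ colors, where $\chi$ bounds the chromatic index throughout, costs $\Theta(\epsilon^{-1/2})$ classes per update for small $\epsilon$ and suitable large $\chi$. With $\chi+\sqrt{4.5\chi}$ colors, there are update sequences with $\chi=\Theta(n^4)$ that force $\Omega(n^2)$ recolored edges per update. This order is also optimal.

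The lower bounds of Sections 2 and 3 encode the cuts of a network as odd node sets, so that the changed colors must connect a source to a sink. The upper bounds on completions combine a random sample of colors with a greedy rule and then apply (1.3). We make no claims about running time.

**Related Work** In a bipartite multigraph, König's alternating path colors an edge by changing two classes. For simple graphs with $\Delta+c$ colors, Chang, He, Li, Pettie and Uitto [1] showed that coloring one more edge can require recoloring a subgraph of diameter $\Omega((\Delta/c)\log n)$. Sadeh and Kaplan [9] generalized their construction, and Kaplan, Naori and Sadeh [6] give amortized bounds for forests. These results count edges or distance rather than classes. They concern graphs in which one Vizing chain of $O(n)$ edges suffices once there are $\Delta+1$ colors.

The closest work that counts classes concerns steps between complete colorings. In bipartite multigraphs, steps that change three classes connect all colorings (see [8]). A recent preprint [7] shows that no constant suffices in general. That result does not require spare colors, whose effect is our subject. We know of no earlier lower bound on the number of changed classes in terms of the number of spare colors.

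From [10] we take the notion of an incomplete color and the count of missing colors in its Lemma 2.4. Lemma 2.3 below is the standard uncrossing argument for tight odd sets.

## 2 Completing a Partial Coloring

We begin with an outline. A set of colors can absorb the uncolored edges only if its classes leave enough room in every odd set. Section 2.2 builds nested odd sets of sizes $3,5,\dots,2L+1$ such that each color leaves room in at most one of them. Every uncolored edge then costs $L$ colors. To have $b$ spare colors, the $j$-th set needs about $bj$ colors of its own. With $q$ colors in total, this permits $L\approx\sqrt{2q/b}$.

Section 2.3 shows that the obstacles to a single edge can always be removed along such a nested chain, and that a random sample of colors eliminates its long end. Section 2.4 puts the bounds together.

### 2.1 Notation

Multigraphs have no loops, and $n=|V|$. An *odd set* is a set $S\subseteq V$ of odd size at least 3. We put $h(S)=(|S|-1)/2$.

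An *instance* is a multigraph with a proper partial coloring by the colors $[q]=\{1,\dots,q\}$. We write $E_\gamma$ for the class of color $\gamma$ and $E_0$ for the set of uncolored edges. We assume $k=|E_0|\ge1$. A node *misses* $\gamma$ if it meets no edge of $E_\gamma$.

A *completion* is any proper coloring of all of $E$ with colors in $[q]$. It *changes* $\gamma$ if its class of color $\gamma$ differs from $E_\gamma$. The *cost* of an instance is the least number of colors changed by a completion.

For integers $b\ge0$ and $a\ge\max\{b,1\}$, an instance has *slack* $(a,b)$ if $\Delta\le q-a$ and $\Gamma\le q-b$. Both parameters include the uncolored edges. By (1.3), such an instance has a completion.

The *deficiency* of a matching $M$ on an odd set $S$ is
$$\operatorname{def}_M(S)=h(S)-|M\cap E(S)|\ \ge 0.$$
It is positive exactly when $M\cap E(S)$ leaves at least two nodes of $S$ uncovered. For a set $C$ of colors, $\operatorname{def}_C(S)$ is the sum of the deficiencies of their classes. The condition $\Gamma\le q-b$ is equivalent to

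$$\operatorname{def}_{[q]}(S)\ge b\,h(S)+|E_0\cap E(S)|\quad\text{for all odd sets }S.\tag{2.1}$$

**Lemma 2.1 (Room).** *If a completion changes exactly the colors in $C$, then $\operatorname{def}_C(S)\ge|E_0\cap E(S)|$ for every odd set $S$.*

*Proof.* The completion partitions $E_0\cup\bigcup_{\gamma\in C}E_\gamma$ into $|C|$ matchings. So at most $|C|\,h(S)$ of these edges lie in $E(S)$. ∎

### 2.2 Turning Cuts into Odd Sets

**Definition 2.1 (Network).** A *network* is a multigraph $H$ on a node set $J\cup\{t\}$, with sink $t\notin J$ and source $s\in J$. Each edge carries a label, and no node of $J$ meets two edges with the same label. For $I\subseteq J$, let $\delta(I)$ be the set of edges with exactly one end in $I$.

**Lemma 2.2 (Embedding).** *Let $b\ge0$, $a\ge\max\{b,1\}$ and $k\ge1$. Let $H$ be a network with $m$ labels such that $|\delta(I)|\ge b|I|+k$ for all nonempty $I\subseteq J$. Suppose*
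$$q\ge a(2|J|+1)+2k+m.$$
*Then there is an instance with $2|J|+1$ nodes, $q$ colors, slack $(a,b)$ and $k$ uncolored edges, in which each label has a color of its own and the following holds. For every completion and every $I\subseteq J$ containing $s$, at least $k$ edges of $\delta(I)$ have labels whose colors are changed.*

*Proof.* The node set $V$ consists of a center $c$ and a pair $u_j,v_j$ for each $j\in J$. Call $u_jv_j$ a *rung*. We use three kinds of matchings.

- $A_c$ consists of all rungs.
- For a node $x\ne c$ whose partner in its pair is $\bar x$, let $A_x=A_c-x\bar x+c\bar x$. It misses only $x$.
- For a label $\lambda$, obtain $X_\lambda$ from $A_c$ as follows. For each edge $ij$ with label $\lambda$ and $i,j\in J$, replace the rungs $u_iv_i,u_jv_j$ by $u_iu_j,v_iv_j$. For each edge $jt$ with label $\lambda$, delete the rung $u_jv_j$.

As color classes take $a$ copies of $A_x$ for every $x\in V$, another $k$ copies of each of $A_{u_s}$ and $A_{v_s}$, and one copy of each $X_\lambda$. All remaining classes are copies of $A_c$. The multigraph is the edge-disjoint union of these classes and $k$ uncolored edges $u_sv_s$.

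Every node misses at least $a$ colors, and $u_s,v_s$ each miss at least $a+k$. Hence $\Delta\le q-a$.

For nonempty $I\subseteq J$, let $S_I=\{c\}\cup\{u_j,v_j:j\in I\}$, so that $h(S_I)=|I|$. Every $A_x$ has deficiency zero on $S_I$. The deficiency of $X_\lambda$ on $S_I$ is the number of edges of $\delta(I)$ with label $\lambda$. So (2.1) holds for $S_I$, and Lemma 2.1 gives the claim about completions.

It remains to check (2.1) for an odd set $S$ not of this form. Put $\ell=|J|$ and $h=h(S)$, and let $i\le h$ be the number of pairs contained in $S$. Among the $2\ell+1$ matchings $A_x$, each rung occurs $2\ell-1$ times and each edge at $c$ occurs once. Therefore
$$\sum_{x\in V}\operatorname{def}_{A_x}(S)=
\begin{cases}(2\ell-1)(h-i)+2h&\text{if }c\notin S,\\(2\ell-1)(h-i)&\text{if }c\in S.\end{cases}$$
In the second case $i<h\le\ell$. So the sum is at least $h$ in both cases, and the $a$ copies contribute at least $bh$.

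Finally, suppose $u_s,v_s\in S$. Then $\operatorname{def}_{A_{u_s}}(S)\ge1$, since otherwise $A_{u_s}$ would match $S\setminus\{u_s\}$ perfectly and $S$ would be some $S_I$. The $k$ extra copies of $A_{u_s}$ thus supply the last term of (2.1). ∎

**Proposition 2.1 (Chain).** *Let $b\ge0$, $a\ge\max\{b,1\}$ and $k,L\ge1$, and suppose*
$$q\ge a(2L+1)+\tfrac12bL(L+1)+k(L+2).\tag{2.2}$$
*Then some instance with $2L+1$ nodes, $q$ colors, slack $(a,b)$ and $k$ uncolored edges has cost at least $kL$.*

*Proof.* Let $J=\{1,\dots,L\}$, $s=1$ and $t=L+1$. Join $j$ to $j+1$ by $bj+k$ parallel edges, and give all edges different labels. A set $I$ with largest element $j$ has $|\delta(I)|\ge bj+k\ge b|I|+k$, so Lemma 2.2 applies. The $L$ cuts $\delta(\{1,\dots,j\})$ are disjoint, and each forces $k$ changed colors. ∎

### 2.3 Growing a Set of Colors

Fix an instance with slack $(a,b)$ and put $N=q/a$. Number the uncolored edges $e_1,\dots,e_k$. For $C\subseteq[q]$, let $G(C,i)$ consist of the edges with colors in $C$ together with $e_1,\dots,e_i$.

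Call $(C,i)$ *good* if $G(C,i)$ has $\Delta\le|C|-1$ and $\Gamma\le|C|$. Adding colors to $C$ preserves goodness. If $(C,k)$ is good, then (1.3) colors $G(C,k)$ with the colors in $C$, so the cost is at most $|C|$.

**Lemma 2.3 (Uncrossing).** *In a multigraph with $\Delta\le p-1$ and $\Gamma\le p$, call an odd set $S$ tight if $|E(S)|=p\,h(S)$. If two tight sets $S,T$ share at least two nodes, then $S\cap T$ is a tight odd set.*

*Proof.* Suppose $|S\cap T|$ is even. Then $S\setminus T$ and $T\setminus S$ have odd size, and
$$|E(S)|+|E(T)|\le|E(S\setminus T)|+|E(T\setminus S)|+\sum_{v\in S\cap T}\deg(v)\le p\,h(S)+p\,h(T)-|S\cap T|.$$
This contradicts tightness. So $S\cap T$ and $S\cup T$ are odd sets, and
$$|E(S\cap T)|+|E(S\cup T)|\ge|E(S)|+|E(T)|=p\,h(S\cap T)+p\,h(S\cup T).$$
Since $\Gamma\le p$, both are tight. ∎

**Lemma 2.4 (Growth).** *Let $R\subseteq[q]$ and $\sigma\ge0$. Suppose that every node misses a color of $R$, and that $\operatorname{def}_R(S)\ge\sigma h(S)$ for all odd sets with $|S|\le N$. Then the cost is at most*
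$$|R|+\sum_{i=1}^k\left(3+\min\left\{\frac{n-1}2,\ \frac{N-1}2,\ \frac{i-1}\sigma\right\}\right),$$
*where the last entry of the minimum is omitted if $\sigma=0$.*

*Proof.* The pair $(R,0)$ is good. Given a good pair $(C,i-1)$ with $R\subseteq C$, we enlarge $C$ until $(C,i)$ is good.

If an end of $e_i$ has degree $|C|$ in $G(C,i)$, add a color outside $C$ that it misses. One exists because $\Delta<q$. After at most two additions, the degree condition holds.

Call an odd set $S$ *blocking* if it spans more than $|C|\,h(S)$ edges of $G(C,i)$. Equivalently, $S$ contains both ends of $e_i$ and is tight in $G(C,i-1)$ for $p=|C|$. Adding colors creates no new blocking sets. While blocking sets exist, Lemma 2.3 shows that one of them, $S$, is contained in all the others. We distinguish two cases.

1.) $|S|\le N$. Since $\Gamma\le q$, some color outside $C$ has positive deficiency on $S$. Add it. Then $S$ stops blocking, and every remaining blocking set properly contains $S$.

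2.) $|S|>N$. A node $v$ misses at least $a-|C|+\deg_{G(C,i)}(v)$ colors outside $C$. The degrees in $G(C,i)$ of the nodes of $S$ sum to more than $|C|(|S|-1)$. So these counts sum to more than $a|S|-|C|>q-|C|$. Hence two nodes of $S$ miss the same color outside $C$. That color has positive deficiency on every odd superset of $S$, and adding it removes all blocking sets.

Case 2 occurs at most once. In successive occurrences of Case 1, the positive integer $h(S)$ strictly increases. It is at most $(\min\{n,N\}-1)/2$. Moreover, tightness in $G(C,i-1)$ gives $\sigma h(S)\le\operatorname{def}_C(S)\le i-1$. This bounds the number of additions as claimed. ∎

**Proposition 2.2 (Upper Bounds).** *The cost of an instance with slack $(a,b)$ is at most each of the following, where $N=q/a$:*

*a) $k(n+5)/2+n$;*

*b) $k(N+5)/2+N\ln n+1$;*

*c) $k(\sqrt{2K}+4)+O(K^{3/2}N\log n)$, if $b\ge1$ and $K=q/b$.*

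*Proof.* For a) and b), apply Lemma 2.4 with $\sigma=0$. For a), let $R$ contain one missing color per node. For b), draw $\lfloor N\ln n\rfloor+1$ colors independently at random. A given node misses none of them with probability less than $1/n$, so some outcome is a valid $R$.

For c), put
$$\sigma=k/\sqrt{2K},\qquad\Lambda=2N\ln n,\qquad r=\left\lceil K(\sqrt\sigma+\sqrt{2\Lambda})^2\right\rceil.$$
We show that the cost is at most $r+3k+k^2/(2\sigma)$. This is trivial if $r>q$. Otherwise let $R$ be a uniformly random $r$-subset of $[q]$.

Let $X$ be either $\operatorname{def}_R(S)/h(S)$ for an odd set with $|S|\le N$, or the number of colors of $R$ missed by a given node. There are at most $n^N$ such variables. Each is a sum of $r$ values in $[0,1]$ sampled without replacement. By (2.1) and $a\ge b$, its mean $\mu$ is at least $r/K$.

The Chernoff bound holds for sampling without replacement [3, Theorem 4], and gives
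$$\Pr\left[X\le\mu-\sqrt{2\Lambda\mu}\right]\le e^{-\Lambda}=n^{-2N}.$$
Also $\mu-\sqrt{2\Lambda\mu}=\sqrt\mu\,(\sqrt\mu-\sqrt{2\Lambda})\ge\sigma$. So for some $R$ all these variables exceed $\sigma$, and Lemma 2.4 gives the stated bound.

Finally, $K\sigma=k^2/(2\sigma)=k\sqrt{2K}/2$. By the AM–GM inequality, the cross term $2K\sqrt{2\sigma\Lambda}$ of $r$ is at most $k+\sqrt2K^{3/2}\Lambda$. This proves c). ∎

### 2.4 The Two Rates

To give $\chi'$ or $\Delta$ a prescribed value, we add a *bundle*: two new nodes joined by that many parallel colored edges. This cannot decrease the cost.

**Theorem 2.1 (Surplus over $\chi'$).** *Let $0<\epsilon\le1$.*

*a) Every instance with $q\ge(1+\epsilon)\chi'$ has cost at most $(\sqrt{2/\epsilon}+5)k+O(\epsilon^{-5/2}\log n)$.*

*b) For every $k\ge1$ and all sufficiently large $\chi$, there is an instance with $O(\epsilon^{-1/2})$ nodes, $\chi'=\chi$, $q=\lceil(1+\epsilon)\chi\rceil$ and $k$ uncolored edges whose cost is at least $(\sqrt{2/\epsilon}-4)k$.*

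*Proof.* a) Apply Proposition 2.2c with $a=b=q-\chi'$. Then $N=K\le1+1/\epsilon$, and $\sqrt{2K}\le\sqrt{2/\epsilon}+1$.

b) Let $L=\lfloor\sqrt{2/\epsilon}\rfloor-3$. We may assume $L\ge1$, since otherwise the claimed bound is negative. Put $b=\lceil\epsilon\chi\rceil$ and $a=b+1$, so that $q=\chi+b$. Condition (2.2) becomes
$$\chi\ge\tfrac12bL(L+5)+2L+1+k(L+2).$$
It holds for large $\chi$, because $L(L+5)<(L+3)^2\le2/\epsilon$. By (1.3), the instance of Proposition 2.1 has $\chi'\le\chi$. Add a bundle of $\chi$ edges. ∎

**Theorem 2.2 (Surplus over $\Delta$).** *Let $0<\epsilon\le1$.*

*a) Every instance with $q\ge\max\{(1+\epsilon)\Delta,\chi'\}$ has cost at most $(\frac1{2\epsilon}+3)k+O(\epsilon^{-1}\log n)$.*

*b) For all integers $b\ge0$ and $k\ge1$ and all sufficiently large $D$, there is an instance with $O(1/\epsilon)$ nodes, $\Delta=D$, $q=\lceil(1+\epsilon)D\rceil+b\ge\chi'+b$ and $k$ uncolored edges whose cost is at least $(\frac1{2\epsilon}-1)k$.*

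*Proof.* a) Apply Proposition 2.2b with slack $(q-\Delta,0)$. Here $N\le1+1/\epsilon$.

b) Let $L=\lceil1/(2\epsilon)\rceil-1$. Again we may assume $L\ge1$. Put $a=q-D=\lceil\epsilon D\rceil+b$. Condition (2.2) becomes
$$D\ge2La+\tfrac12bL(L+1)+k(L+2),$$
which holds for large $D$ because $2L\epsilon<1$. Apply Proposition 2.1 and add a bundle of $D$ edges. By (1.3), $\chi'\le q-b$. ∎

Proposition 2.1 also covers the palettes allowed by (1.3). With slack $(2,1)$, we have $q\ge\chi'+1$, and one edge can cost $(\sqrt2-o(1))\sqrt q$ classes. With slack $(1,0)$, one edge can cost $\lfloor q/3\rfloor-1$ classes.

## 3 A Single Edge

In the chain, each label occurs on only one edge. For $k=1$ we can do better by using each label many times. We gain a factor $\sqrt{\log(1/\epsilon)}$ twice. First, the layers of the network grow geometrically, which reduces the load on each node. Second, the layers are levels of hypercubes, so that a node can spread its load over many labels although every path needs many different ones.

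**Theorem 3.1 (Single Edge).** *Let $0<\epsilon\le2^{-14}$ and $P=\lfloor1/(8\sqrt\epsilon)\rfloor$. For all sufficiently large $\chi$, there is an instance with at most $1/\epsilon$ nodes, $\chi'=\chi$, $q=\lceil(1+\epsilon)\chi\rceil$ and one uncolored edge whose cost is at least*
$$P\lfloor\log_{16}P\rfloor=\Omega\bigl(\epsilon^{-1/2}\log(1/\epsilon)\bigr).$$

*Proof.* Put $d=\lfloor\log_{16}P\rfloor\ge1$, $T=Pd$, $b=\lceil\epsilon\chi\rceil$ and $a=b+1$. We build a network for Lemma 2.2.

*Nodes.* The set $J$ has layers $0,\dots,T$. For $0\le\beta<P$, *block* $\beta$ consists of the layers $\beta d,\dots,(\beta+1)d$. Let $r_0=d$, and let $r_i$ rise by one per layer in even blocks and fall by one per layer in odd blocks. Thus $d\le r_i\le2d$.

Put $W_i=8^d\,2^{\lfloor i/P\rfloor}$. Since $\binom{3d}{r_i}\le8^d$, there is a power of two $g_i\ge1$ with
$$W_i\le n_i:=g_i\binom{3d}{r_i}<2W_i.$$
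Layer $i$ consists of the $n_i$ pairs $(A,x)$ with $A\subseteq[3d]$, $|A|=r_i$ and $x\in\mathbb Z_{g_i}$. The source is any node of layer 0. Summing a geometric series gives
$$n_0+\dots+n_i\le4PW_i\le4Pn_i.\tag{3.1}$$
In particular, $|J|\le4P\cdot16^d\le4P^2$.

*Links.* Link $(A,x)$ in layer $i$ to $(A',x')$ in layer $i+1$ if $A$ and $A'$ differ in exactly one element and $x\equiv x'\pmod{\min\{g_i,g_{i+1}\}}$. The link *flips* that element. The links between two consecutive layers form a biregular graph, in which each node of layer $i$ has degree at least $d$. Also link every node of layer $T$ to $t$.

*Labels.* The ratio $n_{i+1}/n_i$ lies in $(1/2,4)$, and the ratio of the two binomial coefficients lies in $(1/2,2)$. So the power of two $g_{i+1}/g_i$ lies in $[1/2,4]$. Within one block, the links that flip a given element therefore form disjoint stars with at most four edges each. Split them into four matchings. Over all blocks and elements, this gives $12Pd$ matchings.

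Take $\lceil4Pb/d\rceil+1$ parallel copies of each matching, and give each copy its own label. Likewise take $4Pb+1$ copies of the set of links to $t$, with one label per copy. The number of labels is
$$m\le48P^2b+24Pd+4Pb+1.$$

*Cuts.* Let each node of layer $i$ send $b(n_0+\dots+n_i)/n_i$ units of flow, split equally over its links to the next layer, or to $t$ if $i=T$. By biregularity, each node of $J$ has net outflow $b$. By (3.1), a link between layers carries at most $4Pb/d$ units, and a link to $t$ carries at most $4Pb$. So the multiplicity of every link exceeds its flow by at least one. At least $b|I|$ units leave any nonempty $I\subseteq J$, and hence $|\delta(I)|\ge b|I|+1$.

*Number of colors.* For $q=\chi+b$, the condition of Lemma 2.2 holds once $\chi$ exceeds $60P^2b$ by a constant depending only on $P$. This is true for large $\chi$, since $60P^2\epsilon\le60/64$. By (1.3), the resulting instance has $\chi'\le\chi$. After adding a bundle of $\chi$ edges, it has at most $8P^2+3\le1/\epsilon$ nodes.

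*Cost.* In any completion, the edges of the network whose labels are changed meet every $s$–$t$ cut. So they contain an $s$–$t$ path. For each block, some subpath stays inside the block and joins its first and last layers. The sets at the two ends of this subpath have sizes $d$ and $2d$, so it flips at least $d$ different elements. Each label it uses belongs to just one block and one element. Hence at least $Pd$ colors are changed. ∎

This is the largest lower bound, up to a constant factor, that degrees and odd sets can certify.

**Proposition 3.1 (Limit of Odd Sets).** *Consider an instance with one uncolored edge and slack $(a,b)$, where $b\ge1$. Put $K=q/b$. There is a set $C$ of at most $2\sqrt K\ln K+5$ colors such that $G(C,1)$ has $\Delta\le|C|$ and $\Gamma\le|C|$.*

*Proof.* Let $xy$ be the uncolored edge, where $x$ misses $\alpha$ and $y$ misses $\beta$. If $y$ also misses $\alpha$, take $C=\{\alpha\}$. Otherwise let $J=E_\alpha$, and let $s\in J$ be the edge at $y$. For nonempty $I\subseteq J$, let $S_I$ consist of $x$ and the ends of the edges in $I$. These are exactly the odd sets containing $x$ on which $\alpha$ has deficiency zero.

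We define colored arcs on $J\cup\{t\}$, where $t$ is a new element. For each $\gamma\ne\alpha$, direct every path and cycle of $E_\alpha\cup E_\gamma$ consistently, with the path that ends at $x$ directed towards $x$. For $j\in J$, look for a $\gamma$-edge leaving the head of $j$. If it leads to $x$, add no arc. If it leads to an end of $j'\in J$, add an arc $j\to j'$ of color $\gamma$. In all other cases add an arc $j\to t$ of color $\gamma$.

Every $\gamma$-edge inside $S_I$ starts at the head of a member of $I$. So the deficiency of $\gamma$ on $S_I$ equals the number of $\gamma$-arcs leaving $I$. By (2.1), at least $b|I|$ arcs leave $I$ in total. It suffices to find a directed $s$–$t$ path with at most $2\sqrt K\ln K+3$ colors. Its colors, together with $\alpha$ and $\beta$, have positive deficiency on every odd set containing $x$ and $y$, and they satisfy the degree condition.

Let $X$ initially contain $t$ and every $j$ that reaches $t$ by arcs of a single color. Suppose $j\notin X$, and an end $z$ of $j$ misses $\gamma$. Then the $\alpha,\gamma$-path from $z$ must end at $x$, so $\gamma$ determines $z$. Every node misses at least $b$ colors, and hence $|J\setminus X|\le K$.

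Now enlarge $X$ until $I=J\setminus X$ is empty. If some $j\in I$ has at least $\sqrt{qb}$ arcs into $X$, move it to $X$ and call it *cheap*. Otherwise, at least $b|I|/\sqrt{qb}=|I|/\sqrt K$ members of $I$ have an arc into $X$. Move all of them at once, and call this a *round*. There are at most $\sqrt K\ln K+1$ rounds.

The arcs from a cheap element to earlier members of $X$ have at least $\sqrt{qb}=q/\sqrt K$ different colors. There are at most $K$ cheap elements. By random sampling, some set $R$ of at most $\sqrt K\ln K+1$ colors contains such a color for each of them.

Starting at $s$, repeatedly follow an arc to an earlier member of $X$, using a color of $R$ at cheap elements. This needs at most one color outside $R$ per round. From the initial set $X$, one more color leads to $t$. ∎

Proposition 3.1 does not by itself give a completion, because (1.3) would require $\Delta\le|C|-1$.

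## 4 Colorings Chosen by the Algorithm

An algorithm might hope to avoid the partial colorings constructed above. We now give two nearly equal multigraphs such that every near-optimal coloring of one is far from every near-optimal coloring of the other.

**Proposition 4.1 (Reversal).** *Let $L$ be a positive multiple of 3, and let $b\ge0$ and $k\ge\max\{1,32bL\}$. There are multigraphs $G^+,G^-$ on $n=14L+4$ nodes, both with $\chi'=kL$, such that:*

*a) $G^-$ arises from $G^+$ by deleting $2k$ edges and inserting $2k$ edges;*

*b) any colorings of $G^+$ and $G^-$ with colors in $[kL+b]$ differ in at least $kL/2$ classes and on at least $kL^2$ common edges.*

*Proof.* A *spider* consists of a center and three paths of $2L$ edges starting there. Take two spiders, with tips $y_0,y_1,y_2$ and $z_0,z_1,z_2$, indexed modulo 3. Deleting $y_i$ from the first spider leaves a unique perfect matching $Y_i$. Define $Z_i$ likewise. For $i\not\equiv i'$, we have $|Y_i\setminus Y_{i'}|=|Z_i\setminus Z_{i'}|=2L$.

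For $0\le j\le L$, add nodes $u_j,v_j$, the rung $u_jv_j$, and the *spokes* $v_jy_j$ and $v_jz_j$. For $1\le j\le L$, add the edge $u_{j-1}u_j$. For $|i-j|=1$, let
$$M(i,j)=\{u_iu_j,\ v_iy_i,\ v_jz_j\}\cup Y_i\cup Z_j\cup\{u_lv_l:l\ne i,j\}.$$

These are all the perfect matchings of this simple graph. Indeed, a spider has odd order, so a perfect matching uses one or three spokes at it. Three is impossible, because all three legs would then need the center. So exactly two nodes $v_i,v_j$ use spokes, all other rungs are used, and $u_i$ must be matched to $u_j$.

Call $M(j-1,j)$ *forward* and $M(j,j-1)$ *backward*. Let $G^+$ be the edge-disjoint union of $k$ copies of each forward matching. Define $G^-$ in the same way from the backward matchings. Both are $kL$-regular and have $\chi'=kL$. Since $3\mid L$, they differ only in that $k$ copies each of $v_0y_0$ and $v_Lz_L$ are replaced by $k$ copies each of $v_Ly_L$ and $v_0z_0$. This proves a).

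Consider a coloring of $G^+$ with $kL+b$ colors. In total, its classes fall short of being perfect by $D=bn/2$ edges, so at most $D$ classes are not perfect. Let $f_j$ and $g_j$ count the classes of type $M(j-1,j)$ and $M(j,j-1)$, respectively, and put $w_j=k-f_j-g_j$. The edge $u_{j-1}u_j$ has multiplicity $k$, so $w_j\ge0$. Also $\sum_jw_j\le D$.

The spoke $v_Ly_L$ is absent from $G^+$, so $g_L=0$. For $1\le j<L$, the spoke $v_jy_j$ gives $f_{j+1}+g_j\le k$, that is,
$$g_j\le g_{j+1}+w_{j+1}.$$
Hence $g_j\le D$ for all $j<L$, and at least $kL-LD$ classes are forward. By symmetry, a coloring of $G^-$ has at least $kL-LD$ backward classes.

The number of colors that are forward in the first coloring and backward in the second is therefore at least
$$2(kL-LD)-(kL+b)=kL-b(Ln+1)\ge kL-16bL^2\ge kL/2.$$
The pairs $(i-1,i)$ and $(j,j-1)$ are never congruent modulo 3. So each such color loses at least $2L$ spider edges, and all spider edges are common to $G^+$ and $G^-$. This proves b). ∎

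In the *dynamic problem* with parameters $(\chi,q)$, a multigraph on $n$ nodes starts empty and undergoes edge insertions and deletions. Its chromatic index never exceeds $\chi$. After each update, the algorithm must hold a coloring with colors in $[q]$. Costs are amortized over the updates. Our lower bounds hold even if the algorithm knows all updates in advance.

**Theorem 4.1 (Dynamic Coloring).**

*a) Let $0<\epsilon\le1/288$ and $q=\lfloor(1+\epsilon)\chi\rfloor$. For infinitely many $\chi$, some update sequence on $O(\epsilon^{-1/2})$ nodes forces $\Omega(\epsilon^{-1/2})$ changed classes per update. Whenever $\chi\ge\epsilon^{-3}\ln n$, $O(\epsilon^{-1/2})$ changed classes per update suffice.*

*b) Let $q=\lfloor\chi+\sqrt{4.5\chi}\rfloor$. For infinitely many $n$ and some $\chi=\Theta(n^4)$, some update sequence forces $\Omega(n)$ changed classes and $\Omega(n^2)$ recolored edges per update. For every $q>\chi$, $O(n)$ classes and $O(n^2)$ edges per update suffice.*

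*Proof.* For the lower bounds, put $\chi=kL$ and $b=q-\chi$. Build $G^+$, and then alternate between $G^+$ and $G^-$, always deleting before inserting. Each switch takes $4k$ updates. If $k\ge32bL$, it changes at least $kL/2$ classes and recolors at least $kL^2$ edges. After sufficiently many switches, the averages per update are $\Omega(L)$ and $\Omega(L^2)$.

For a), let $L$ be the largest multiple of 3 with $32\epsilon L^2\le1$, and let $k$ be arbitrary. For b), let $L$ be any positive multiple of 3 and put $k=4608L^3$. In both cases $k\ge32bL$.

For the upper bound in a), reserve $z=\lfloor(q-\chi)/2\rfloor$ colors, and give each inserted edge an unused reserved color. After $z$ insertions, uncolor the edges with reserved colors. Then complete the coloring using only the other colors, of which there are at least $(1+\epsilon/3)\chi$. By Theorem 2.1a, this changes $O(z\epsilon^{-1/2}+\epsilon^{-5/2}\log n)$ classes. The first term dominates, because $z=\Omega(\epsilon^{-2}\log n)$.

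For the upper bound in b), apply Proposition 2.2a after each insertion. Every class has at most $n/2$ edges. ∎

## 5 Conclusion

For both kinds of palette considered here, the worst-case number of changed classes per uncolored edge is determined up to an additive constant, apart from the one-time overhead. The order $1/\epsilon$ in the scheme of Sanders and Steurer cannot be reduced while the surplus over $\chi'$ is a fixed additive term. A surplus of $\epsilon\chi'$ colors reduces the rate to $\sqrt{2/\epsilon}+O(1)$ and no further.

We have not determined the worst-case cost of a single edge with $(1+\epsilon)\chi'$ colors. It lies between $\Omega(\epsilon^{-1/2}\log(1/\epsilon))$ and $O(\epsilon^{-1}\log n)$. By Proposition 3.1, a better lower bound would have to use obstructions other than degrees and odd sets, such as the one in the Petersen graph. It would also be interesting to attain the rate $\sqrt{2/\epsilon}$ with a simple orbit algorithm that does not rely on (1.3).
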